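\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\ob}{\overline{\beta}}

\begin{document}
\title{A direct proof of the error and perturbation bounds of the general absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Li proved a two-sided error bound and a perturbation bound for the uniquely solvable absolute value equations (AVEs) $Ax-B|x|=b$. Their constants exist by a solvability criterion that was derived through the linear complementarity problem and two theorems on $P$-matrices. We replace this whole chain by computing the range of the scalar function $y\mapsto|y+h|-|y|$. The resulting identity gives the existence of the constants, both inequalities and their sharpness in one step. The same argument treats $Ax-|Bx|=b$ and explains why unique solvability alone is not enough there when $B$ is singular.
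\end{abstract}

\section{Introduction}

Given $A,B\in\R^{n\times n}$ and $b\in\R^n$, we study the general absolute value equations (AVEs)
\begin{equation}\label{p1}
F(x):=Ax-B|x|=b
\end{equation}
and
\begin{equation}\label{p2}
G(x):=Ax-|Bx|=b,
\end{equation}
with $|\cdot|$ taken entry by entry. The first goes back to Rohn \cite{Rohn} and the second to Wu \cite{Wu}.

The main theorem of Wu and Li \cite[Theorem 2.1]{WL} bounds the error of an approximate solution of \eqref{p1} from both sides by multiples of its residual, assuming unique solvability. Its companions are the analogue for \eqref{p2} and a perturbation bound \cite[Theorems 2.2 and 3.2]{WL}. The upper error bound for $B=I$ is due to Zamani and Hlad\'{\i}k \cite{ZH}. Xie, Qi and Han \cite{XQH} later gave an upper bound for rectangular and preconditioned systems.

Let $\D$ be the set of $n\times n$ diagonal matrices with entries in $[-1,1]$. The known route from unique solvability to the error bound has four steps.
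\begin{enumerate}
\item Rewrite \eqref{p1} as a linear complementarity problem (LCP) with a matrix $M$.
\item Deduce that $M$ is a $P$-matrix, by the theorem on uniquely solvable LCPs \cite{STW,CPS}.
\item Apply a characterization of $P$-matrices \cite{JT} and transform back, to see that $A-BD$ is nonsingular for all $D\in\D$.
\item Write the residual as $(A-BD)(x-x^*)$ for some $D\in\D$, and take norms.
\end{enumerate}
Steps 1--3 are the criterion of Wu and Shen \cite[Theorem 3.2]{WS}. It is quoted in \cite{WL,XQH}, and the case $B=I$ is quoted in \cite{ZH}. Step 4 is done by a nonsmooth mean value theorem in \cite{ZH,XQH}. It is done more simply in \cite{WL}, by noting that every increment $|y+h|-|y|$ has the form $Dh$.

Step 4 is already very short, and the difficulty lies in Steps 1--3. Our observation is that these three steps can be deleted: every vector $Dh$ is in turn an increment, and one sentence proves both inclusions. This has the following consequences.
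\begin{itemize}
\item The main theorem gets a complete proof of a few lines. It uses no complementarity problem, $P$-matrix or generalized derivative, and no result from the references.
\item The same lines show that both constants are the best possible ones independent of $b$.
\item The companion theorems follow at once, and one sees which hypothesis \eqref{p2} needs.
\end{itemize}

The underlying idea has precedents. Increments of the minimum function were written with diagonal matrices by Chen and Xiang \cite{CX}. Building two solutions of one problem out of a single offending vector is the classical way to prove Step 2; see \cite[Theorem 3.3.7]{CPS}. Testing the injectivity of maps through a set of matrices is developed in general in \cite{FMR}. What we add is an identity that merges such an argument with Step 4, so that nothing is left to import.

Section 2 proves the error bounds and estimates their constants. Section 3 derives the perturbation bound, and Section 4 concludes.

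Throughout, $\|\cdot\|$ is a $p$-norm, $1\le p\le\infty$, or the induced matrix norm. Thus
\begin{equation}\label{norms}
\|M\|=\max_{h\ne0}\frac{\|Mh\|}{\|h\|},\qquad
\|M^{-1}\|=\max_{h\ne0}\frac{\|h\|}{\|Mh\|},
\end{equation}
the latter for nonsingular $M$. We write $\rho$ for the spectral radius and $\sigma_{\min}$, $\sigma_{\max}$ for the extreme singular values. Inequalities between vectors or matrices are entrywise.

\section{Error bound}

\subsection{Framework of error bounds}

The following lemma is all the preparation that the main theorem needs.

\begin{lemma}\label{lem}
For every $h\in\R^n$,
\[
\{|y+h|-|y|:\ y\in\R^n\}=\{Dh:\ D\in\D\}.
\]
\end{lemma}

\begin{proof}
Both sets are Cartesian products over the coordinates, so let $n=1$. The continuous function $y\mapsto|y+h|-|y|$ stays in $[-|h|,|h|]$ and reaches the endpoints at $y=-h$ and $y=0$, so its range is this interval, which equals $\{dh:|d|\le1\}$.
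\end{proof}

We now prove Theorem 2.1 of \cite{WL}, with sharpness added.

\begin{theorem}\label{main}
Suppose that \eqref{p1} has at most one solution for each right-hand side, that is, $F$ is injective. Then $A-BD$ is nonsingular for all $D\in\D$, so that
\[
\ua=\max_{D\in\D}\|A-BD\|,\qquad \oa=\max_{D\in\D}\|(A-BD)^{-1}\|
\]
exist. If $x^*$ solves \eqref{p1} and $r(x)=F(x)-b$, then
\begin{equation}\label{eb}
\frac{1}{\ua}\|r(x)\|\le\|x-x^*\|\le\oa\,\|r(x)\|\qquad\text{for all }x\in\R^n.
\end{equation}
Each inequality is an equality for some $b$ and some $x\ne x^*$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem}, for every $h$,
\begin{equation}\label{key}
\{F(y+h)-F(y):\ y\in\R^n\}=\{(A-BD)h:\ D\in\D\}.
\end{equation}
For $h\ne0$ the left side does not contain $0$. Hence every $A-BD$ is nonsingular, and both maxima exist because $\D$ is compact. Now \eqref{key} and \eqref{norms}, with $x=y+h$, give
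\begin{equation}\label{lip}
\max_{x\ne y}\frac{\|F(x)-F(y)\|}{\|x-y\|}=\ua,\qquad
\max_{x\ne y}\frac{\|x-y\|}{\|F(x)-F(y)\|}=\oa.
\end{equation}
Taking $y=x^*$ yields \eqref{eb}. For equality, take a maximizing pair $(x,y)$ and $b=F(y)$.
\end{proof}

\begin{remark}\label{reading}
Theorem \ref{main} covers every case in which the constant $\oa$ of \cite{WL} is defined. Indeed, if all $A-BD$ are nonsingular, then \eqref{key}, read from right to left, shows that $F$ is injective. Uniqueness for just one $b$ would not suffice. The scalar equation $x-|x|=-2$ has the single solution $-1$, but its residual equals $2$ for all $x\ge0$, so no upper bound of the form \eqref{eb} holds.
\end{remark}

Next comes Theorem 2.2 of \cite{WL}, again in every case in which its constants are defined.

\begin{theorem}\label{second}
Suppose that $A-DB$ is nonsingular for all $D\in\D$, and put
\[
\ub=\max_{D\in\D}\|A-DB\|,\qquad \ob=\max_{D\in\D}\|(A-DB)^{-1}\|.
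\]
If $x^*$ solves \eqref{p2}, then
\begin{equation}\label{eb2}
\frac{1}{\ub}\|G(x)-b\|\le\|x-x^*\|\le\ob\,\|G(x)-b\|\qquad\text{for all }x\in\R^n.
\end{equation}
When $B$ is nonsingular, the hypothesis is equivalent to the injectivity of $G$, and each inequality is an equality for some $b$ and some $x\ne x^*$.
\end{theorem}

\begin{proof}
Lemma \ref{lem}, applied to the vector $Bh$, gives
\begin{equation}\label{key2}
\{G(y+h)-G(y):\ y\in\R^n\}\subseteq\{(A-DB)h:\ D\in\D\}.
\end{equation}
With $y=x^*$ and $h=x-x^*$, this and \eqref{norms} give \eqref{eb2}. If $B$ is nonsingular, then $By$ runs through $\R^n$, so \eqref{key2} is an equality. It can then replace \eqref{key} in the proof of Theorem \ref{main} and in Remark \ref{reading}.
\end{proof}

\begin{remark}
For singular $B$, unique solvability does not imply the hypothesis of Theorem \ref{second}. Take
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
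B=\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad
D=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\]
For every $b$, the equation \eqref{p2} has exactly one solution, namely $x_1=b_1-b_2$, $x_2=b_2+|b_1-b_2|$. Yet the first column of $A-DB$ is zero, so $\ob$ is undefined. Thus the criterion for \eqref{p2}, in the form quoted in \cite[Section 1]{WL}, is sufficient but not necessary, and \cite[Theorem 2.2]{WL} has to be read with the hypothesis used above.
\end{remark}

For $B=I$, Wu and Li \cite[Theorem 2.4]{WL} compare their constants with those of Chen, Yang, Yu and Han \cite{CYYH}. This comparison also has a short proof, and it is always strict.

\begin{theorem}\label{compare}
Let $B=I$, $p=2$ and $\sigma=\sigma_{\min}(A)>1$. With $S=\|A+I\|+\|A-I\|$,
\[
\ua<S,\qquad \oa<\frac{S}{\sigma^2-1}.
\]
\end{theorem}

\begin{proof}
The triangle inequality gives $S\ge2\|A\|>\|A\|+1\ge\sigma+1$ and
\[
(\sigma-1)\|h\|\le\|(A-D)h\|\le(\|A\|+1)\|h\|\qquad(D\in\D).
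\]
By \eqref{norms}, $\ua\le\|A\|+1<S$ and $\oa\le\frac1{\sigma-1}=\frac{\sigma+1}{\sigma^2-1}<\frac{S}{\sigma^2-1}$.
\end{proof}

\begin{remark}
The estimate $\oa\le1/(\sigma-1)$ appears in both \cite{ZH} and \cite{WL}. The proof of \cite[Theorem 2.4]{WL} passes through the inequality $(\sigma^2-1)\oa\le1+\|A^{-1}\|$, which for $A=2I$ reads $3\le3/2$. The proof above avoids that step.
\end{remark}

\subsection{Estimations of $\oa$ and $\ob$}

For completeness, we recover the computable estimates of \cite{WL} from \eqref{lip}. The calculations are standard. The one for (i) follows \cite{ZH}, and (ii) is close to \cite[Corollary 3.18]{XQH}.

\begin{theorem}\label{est}
Let $A$ be nonsingular and $C=A^{-1}B$. In each of the following cases $F$ is injective.
\begin{enumerate}
\item[(i)] If $\rho(|C|)<1$, then $\oa\le\|(I-|C|)^{-1}\|\,\|A^{-1}\|$.
\item[(ii)] If $\|C\|<1$, then $\oa\le\|A^{-1}\|/(1-\|C\|)$.
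\end{enumerate}
\end{theorem}

\begin{proof}
Put $h=x-y$ and $u=F(x)-F(y)$. Then
\[
h=A^{-1}u+C(|x|-|y|),\qquad \bigl||x|-|y|\bigr|\le|h|.
\]
In case (i), $(I-|C|)|h|\le|A^{-1}u|$, and $(I-|C|)^{-1}=\sum_{k\ge0}|C|^k\ge0$, so $|h|\le(I-|C|)^{-1}|A^{-1}u|$. In case (ii), $(1-\|C\|)\|h\|\le\|A^{-1}u\|$. In both cases $\|h\|$ is at most the stated constant times $\|u\|$. So $F$ is injective, and \eqref{lip} gives the estimate.
\end{proof}

\begin{remark}
Part (i) is \cite[Theorem 2.5]{WL}. Part (ii) with $p=2$ contains \cite[Theorems 2.7 and 2.9]{WL}. For the former, use $\|A^{-1}\|=1/\sigma_{\min}(A)$ and $\|C\|\le\sigma_{\max}(B)/\sigma_{\min}(A)$. For the latter, use $\|A^{-1}\|\le\|C\|\,\|B^{-1}\|$. The estimates of $\ob$ follow by transposition: since $(A-DB)^T=A^T-B^TD$, the number $\ob$ is the constant $\oa$ of the pair $(A^T,B^T)$ in the dual norm.
\end{remark}

\section{Perturbation bound}

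We turn to the perturbed equation
\begin{equation}\label{p4}
(A+\Delta A)y-(B+\Delta B)|y|=b+\Delta b.
\end{equation}
Regarding a solution of \eqref{p1} as an approximate solution of \eqref{p4} gives Theorem 3.2 of \cite{WL}.

\begin{theorem}\label{pert}
Let $b\ne0$, and let $x^*$ and $y^*$ solve \eqref{p1} and \eqref{p4}. Suppose that \eqref{p4} has at most one solution for each right-hand side. Then
\[
\mu_1=\max_{D\in\D}\bigl\|\bigl(A+\Delta A-(B+\Delta B)D\bigr)^{-1}\bigr\|
\]
exists, and
\[
\frac{\|x^*-y^*\|}{\|x^*\|}\le\mu_1\left(\frac{\|\Delta b\|}{\|b\|}\bigl(\|A\|+\|B\|\bigr)+\|\Delta A\|+\|\Delta B\|\right).
\]
\end{theorem}

\begin{proof}
The residual of $x^*$ in \eqref{p4} is $\Delta Ax^*-\Delta B|x^*|-\Delta b$. By Theorem \ref{main} for \eqref{p4}, the constant $\mu_1$ exists and
\[
\|x^*-y^*\|\le\mu_1\bigl(\|\Delta b\|+(\|\Delta A\|+\|\Delta B\|)\|x^*\|\bigr).
\]
Divide by $\|x^*\|$ and use $0<\|b\|=\|F(x^*)\|\le(\|A\|+\|B\|)\|x^*\|$.
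\end{proof}

\begin{remark}
By Remark \ref{reading}, the hypothesis on \eqref{p4} holds whenever $\mu_1$ is defined. The case $\Delta A=\Delta B=0$ is \cite[Theorem 3.1]{WL}.
\end{remark}

\section{Conclusion}

The increments of $Ax-B|x|$ along a vector $h$ are exactly the vectors $(A-BD)h$ with $D\in\D$. This one identity turns uniqueness into nonsingularity, and it identifies $\ua$ and $\oa$ as the Lipschitz constants of the map and of its inverse. The error and perturbation bounds of Wu and Li therefore need no complementarity theory. For $Ax-|Bx|$ the identity persists when $B$ is nonsingular, and otherwise it may be a strict inclusion.

\end{document}
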